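\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\allowdisplaybreaks
\newtheorem{pb}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\text{d}}
\newcommand{\mmse}{\text{mmse}}
\begin{document}

\title{Best and Worst I.I.D. Channel Delays for Remote Estimation of an Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether delay jitter helps or hurts the remote estimation of a scalar Ornstein-Uhlenbeck (OU) process with reversion rate $\theta$. Samples cross a non-preemptive channel with i.i.d. delays of mean $\overline D$, and the signal-aware sampler is optimized for each delay distribution. Without a sampling frequency constraint, we find the exact infimum and supremum of the minimum mean square error (MSE) over all distributions with this mean. We prove that a constant delay is the best distribution if and only if $2\theta\overline D\le m_1\approx0.276$, and the worst if and only if $2\theta\overline D\ge m_2\approx0.445$. At $m_1$ the best channel jumps to a limiting channel with zero delay and rare long outages, whereas the worst channel changes continuously through three regimes. We also find the best distribution under a second moment bound. Finally, under any sampling frequency constraint, we prove that if the minimum MSE exceeds half of the stationary variance, then every nontrivial mean-preserving spread of the delay strictly reduces it.
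\end{abstract}

\begin{IEEEkeywords}
Ornstein-Uhlenbeck process, remote estimation, optimal stopping, extremal distributions, convex order
\end{IEEEkeywords}

\section{Introduction}

A monitor that tracks a physical process over a network works with samples that arrive late. The mean delay of a link is often roughly known, while the shape of the delay distribution is not. A designer would like to know how much this shape matters, and whether it is worth removing jitter from the link.

The freshness of the monitor's data is commonly measured by the Age of Information (AoI) \cite{kaul,update}. When a signal model is available, one can minimize the mean square error (MSE) directly \cite{rabi}. For channels with i.i.d. delays, the optimal sampler is a threshold rule, both for the Wiener process \cite{wiener} and for the Ornstein-Uhlenbeck (OU) process \cite{ornee}. If the delay distribution is unknown, the threshold can be learned online \cite{tang,chen}. These works optimize the sampler for a fixed delay distribution.

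Comparisons between delay distributions have been made for the AoI of queues. Deterministic service is the worst choice for the preemptive last-come-first-served M/G/1 queue \cite{inoue,talak} and for the infinite-server queue \cite{talak,talak2}, where heavy-tailed limits are the best. Controlled preemption also benefits from variability \cite{li}. In these systems a slow packet can be interrupted or overtaken. For the first-come-first-served queue, periodic arrivals with deterministic service are optimal, although \cite{talak} observes that with Poisson arrivals heavy tails may be preferable at low load. None of these results covers a sampler that observes the signal.

Our question comes from the work of Chen, Tang, Wang, Yang and Tassiulas \cite{chen}. They write the reduction in MSE as the product of a Laplace transform of the delay and an optimal stopping ratio $\alpha^\star$, and they bound $\alpha^\star$ using only the mean delay. We show that jitter moves the two factors in opposite directions, and we determine which effect prevails. To our knowledge, the extremal delay distributions for this system have not been studied before. Our contributions are the following.

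\begin{itemize}
\item Without a sampling frequency constraint, we find the worst channel for every mean delay $\overline D$ (Theorem~\ref{thm:worst}). It is a constant delay combined with rare long outages, in a limiting sense. The outages disappear exactly when $2\theta\overline D\ge m_2\approx0.445$, where $\theta$ is the reversion rate.

\item In the same setting, we find the best channel, with or without a second moment bound (Theorem~\ref{thm:best}). It has either no variance or as much variance as is allowed. Without the bound, the constant delay is best exactly when $2\theta\overline D\le m_1\approx0.276$. We also give the sharp form of the bounds on $\alpha^\star$ in \cite[Lemma 2]{chen} for unconstrained sampling (Corollary~\ref{cor:alpha}).

\item Under any sampling frequency constraint, we prove that additional jitter reduces the minimum MSE whenever that MSE exceeds half of the stationary variance, or the constraint is sufficiently tight (Theorem~\ref{thm:cx}). This happens although no packet can be interrupted or overtaken.
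\end{itemize}

Section II describes the model and states the problem. Section III reduces it to two one-parameter families of channels, and Section IV presents the main theorems. Section V evaluates the formulas, and Section VI concludes. The proofs are in the appendices.

\section{Problem Formulation}

\subsection{System Model}
We use the model of \cite{ornee,chen}. The source satisfies
\begin{equation*}
\dd X_t=\theta(\mu-X_t)\dd t+\sigma\,\dd W_t,
\end{equation*}
where $W_t$ is a Wiener process and the parameters $\theta,\sigma>0$ and $\mu$ are known. Its stationary variance is $\sigma^2/(2\theta)$.

Sample $i$ is taken at time $S_i$. The channel serves one sample at a time, in order and without preemption. The delays are i.i.d., independent of the source, and have mean $\overline D\in(0,\infty)$. Every delivery is acknowledged at once. If $i$ is the latest sample delivered by time $t$, the receiver uses
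\begin{equation*}
\hat X_t=\mu+(X_{S_i}-\mu)e^{-\theta(t-S_i)}.
\end{equation*}

\subsection{Minimum Mean Square Error}
As in \cite{ornee}, a policy chooses the $S_i$ causally from the source and the acknowledgments, with regenerative inter-sampling times. It must satisfy $\liminf_{i}\E[S_i]/i\ge1/f_{\max}$, where $f_{\max}=\infty$ means that there is no constraint. Let $\mmse$ be the infimum over these policies of
\begin{equation*}
\limsup_{T\to\infty}\frac1T\E\left[\int_0^T(X_t-\hat X_t)^2\dd t\right].
\end{equation*}

From now on, time is measured in units of $1/(2\theta)$ and amplitude in units of $\sigma/\sqrt{2\theta}$. Let $D$ be the delay in these units and $P$ its distribution. Put
\begin{equation*}
m=\E[D]=2\theta\overline D,\qquad \varphi=\E[e^{-D}],\qquad \ell_0=\frac{2\theta}{f_{\max}}.
\end{equation*}
Let $O_t$, independent of $D$, solve $\dd O_t=-\frac12O_t\dd t+\dd W_t$ with $O_0=0$. Thus $O_t\sim\mathcal N(0,1-e^{-t})$.

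\begin{lemma}\label{lem:gain}
(\cite[Theorems 1 and 2]{ornee}, in the form of \cite[Lemma 1]{chen}.) We have
\begin{align}
\mmse(P)&=\frac{\sigma^2}{2\theta}\big(1-\Gamma(P)\big),\nonumber\\
\Gamma(P)&=\varphi\cdot\sup\left\{\frac{\E[O_L^2]}{\E[L]}:\ \E[L]\ge\ell_0\right\}.\label{eq:gain}
\end{align}
Here the frame length $L\ge D$ ranges over the integrable stopping times of the filtration generated by $D$ and $O$.
\end{lemma}

We call $\Gamma(P)$ the \emph{gain} of the channel. The supremum in \eqref{eq:gain} equals $\alpha^\star/\sigma^2$ in the notation of \cite{chen}.

\subsection{Optimization Problem}
Let $\mathcal P_m$ be the set of distributions on $[0,\infty)$ with mean $m$, and let $\delta_m$ denote the constant delay.

\begin{pb}[Extremal Channels]\label{pb:main}
For $f_{\max}=\infty$ and each $m>0$, find $\sup_{P\in\mathcal P_m}\Gamma(P)$, $\inf_{P\in\mathcal P_m}\Gamma(P)$, and distributions that attain or approach them.
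\end{pb}

We also compare channels in the convex order \cite{shaked}. We write $P\le_{\rm cx}Q$ if $\int h\,\dd P\le\int h\,\dd Q$ for all convex $h$. Then $Q$ is a mean-preserving spread of $P$, which is what we mean by more jitter.

\section{Problem Resolution}
In this section $f_{\max}=\infty$. We first recall the solution of the stopping problem. We then study how its value depends on the delay and use this to reduce Problem~\ref{pb:main}.

\subsection{Optimal Stopping for a Given Channel}
Define
\begin{equation*}
g(w)=\sum_{j\ge0}\frac{w^j}{(2j+1)!!},\qquad\rho(w)=\int_0^wg(y)\,\dd y.
\end{equation*}
These are the functions $G$ and $R_1$ of \cite{ornee,chen}, written in terms of the squared threshold $w$. Throughout, $\beta\in(0,1)$ and $w>0$ are linked by $\beta g(w)=1$. For $d\ge0$, put
\begin{align*}
f_\beta(d)&=\E[\max\{w,O_d^2\}],\\
\omega_\beta(d)&=\E[(\rho(w)-\rho(O_d^2))_+],\\
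k_\beta(d)&=f_\beta(d)-\beta\omega_\beta(d).
\end{align*}
For each $\beta$ these functions are bounded in $d$. Primes on them denote derivatives in $d$.

\begin{lemma}\label{lem:stop}
(\cite[Lemma 3]{chen} and \cite[Lemma 1]{ornee}, restated.) Every frame length satisfies
\begin{equation*}
\E[O_L^2-\beta(L-D)]\le\E[k_\beta(D)].
\end{equation*}
Equality holds for the threshold rule $L=\inf\{t\ge D:O_t^2\ge w\}$. For this rule, $\E[O_L^2]=\E[f_\beta(D)]$ and $\E[L-D]=\E[\omega_\beta(D)]$.
\end{lemma}

For $m>0$ and a distribution $P$ with $\E[D]\le m$, consider
\begin{equation}\label{eq:root}
F(\beta):=\E[k_\beta(D)]-\beta m=0.
\end{equation}
The function $F$ is continuous and strictly decreasing. It is positive for small $\beta$ and tends to $1-\varphi-m<0$ as $\beta\to1$. Hence it has a unique root $\alpha(P,m)\in(0,1)$. By Lemma~\ref{lem:stop} and Dinkelbach's argument \cite{dinkelbach},
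\begin{equation*}
\Gamma(P)=\varphi\,\alpha(P,m),\qquad P\in\mathcal P_m.
\end{equation*}

\subsection{Dependence of the Value on the Delay}
\begin{lemma}\label{lem:curv}
For every $\beta\in(0,1)$,
\begin{equation}\label{eq:curv}
k_\beta'(d)=\int_d^\infty e^{-s}J_\beta(s)\,\dd s,
\end{equation}
where $J_\beta$ is continuous and strictly increasing, $J_\beta(0)=0$, and $J_\beta<1$. Consequently, $k_\beta$ is strictly increasing and concave, $k_\beta(d)+e^{-d}$ is convex, and $k_\beta$ is strictly convex as a function of $e^{-d}$.
\end{lemma}

Lemma~\ref{lem:curv} is proved in Appendix~\ref{pf:curv}. It shows that jitter lowers $\alpha(P,m)$, because $k_\beta$ is concave. On the other hand jitter raises $\varphi$, because $e^{-d}$ is convex.

\subsection{Reduction to Two Families of Channels}
For $b\ge m$, the \emph{on-off channel} is
\begin{equation*}
B_b=\left(1-\frac mb\right)\delta_0+\frac mb\,\delta_b\in\mathcal P_m.
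\end{equation*}
In particular $B_m=\delta_m$.

For $0\le a\le m$, consider the distributions
\begin{equation}\label{eq:outage}
(1-\varepsilon)\delta_a+\varepsilon\,\delta_{a+(m-a)/\varepsilon}\in\mathcal P_m.
\end{equation}
Almost every packet takes time $a$, and rare long outages supply the rest of the mean. Limits of this kind, with $a=0$, appear in \cite[Lemma 3]{talak}. As $\varepsilon\to0$, the function in \eqref{eq:root} converges to $k_\beta(a)-\beta m$. Therefore the gain converges to
\begin{equation*}
A(a,m):=e^{-a}\alpha(\delta_a,m).
\end{equation*}
We call this limit the \emph{outage channel with base delay $a$}. Note that $A(m,m)=\Gamma(\delta_m)$ and $A(0,m)=\lim_{b\to\infty}\Gamma(B_b)$.

\begin{theorem}\label{thm:sandwich}
Let $f_{\max}=\infty$ and $P\in\mathcal P_m$. Define $a\in(0,m]$ and $b\ge m$ by
\begin{equation}\label{eq:ab}
e^{-a}=\varphi=1-m\frac{1-e^{-b}}{b}.
\end{equation}
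Then $A(a,m)\le\Gamma(P)\le\Gamma(B_b)$. The first inequality is strict unless $P=\delta_m$, and the second is strict unless $P=B_b$.
\end{theorem}

\begin{Cor}\label{cor:alpha}
Let $f_{\max}=\infty$ and $0<m_{\rm lb}\le m\le m_{\rm ub}$. Then
\begin{equation*}
\sigma^2\alpha(\delta_0,m_{\rm ub})<\alpha^\star\le\sigma^2\alpha(\delta_{m_{\rm lb}},m_{\rm lb}),
\end{equation*}
and neither bound can be improved.
\end{Cor}

Both statements are proved in Appendix~\ref{pf:sandwich}. The method is the classical one for Tchebycheff systems \cite{karlin}, which was applied to queues in \cite{eckberg,whitt}. Lemma~\ref{lem:curv} is what makes it available here.

\section{Theoretical Analysis}
We now optimize over the two families. Let $w_0$ solve $w_0g(w_0)=1$, and put $m_0=1-\rho(w_0)>0$.

\begin{theorem}[Worst channel]\label{thm:worst}
Let $f_{\max}=\infty$. For each $m>0$, the function $A(\cdot,m)$ has a unique minimizer $a^\star(m)\in[0,m]$, which is continuous in $m$, and
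\begin{equation*}
\inf_{P\in\mathcal P_m}\Gamma(P)=A(a^\star(m),m).
\end{equation*}
The equation $k_\beta'(m)=f_\beta(m)$, with $\beta=\alpha(\delta_m,m)$, has a unique solution $m_2>0$. It lies in $(m_0,\ln2)$, and:
\begin{itemize}
\item[(a)] If $m\le m_0$, then $a^\star(m)=0$.
\item[(b)] If $m_0<m<m_2$, then $0<a^\star(m)<m$, and $a^\star$ is strictly increasing on this range.
\item[(c)] If $m\ge m_2$, then $a^\star(m)=m$.
\end{itemize}
For $m\ge m_2$, the constant delay is the unique worst distribution in $\mathcal P_m$. For $m<m_2$, the infimum is not attained.
\end{theorem}

The best channel has no intermediate regime.

\begin{theorem}[Best channel]\label{thm:best}
Let $f_{\max}=\infty$.
\begin{itemize}
\item[(a)] If $P\in\mathcal P_m$ and $\E[D^2]\le M<\infty$, then
\begin{equation*}
\Gamma(P)\le\max\{\Gamma(\delta_m),\Gamma(B_{M/m})\}.
\end{equation*}
Both $\delta_m$ and $B_{M/m}$ satisfy the moment conditions, and the inequality is strict for every other $P$.
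\item[(b)] There is a constant $m_1\in(m_0,m_2)$ such that
\begin{equation*}
\sup_{P\in\mathcal P_m}\Gamma(P)=\begin{cases}A(m,m),&m\le m_1,\\A(0,m),&m>m_1.\end{cases}
\end{equation*}
It is the unique solution of $A(m,m)=A(0,m)$. For $m\le m_1$, the constant delay is the unique best distribution in $\mathcal P_m$. For $m>m_1$, the supremum is not attained.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:worst} and~\ref{thm:best} are proved in Appendices~\ref{pf:worst} and~\ref{pf:best}. Together they show that the same two channels are extremal for $m\le m_0$ and for $m\ge m_2$, with their roles exchanged.

\begin{Rem}
The two extremes are far apart at both ends. For base delay $0$, equation \eqref{eq:root} reads $m=wg(w)-\rho(w)$. As $m\to0$, this gives $m\sim w^2/6$ and
\begin{equation*}
1-A(0,m)\sim w/3\sim\sqrt{2m/3}.
\end{equation*}
The choice $L=D$ gives $1-A(m,m)\le3m/2$. Hence the ratio of the worst MSE to the best is unbounded.

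As $m\to\infty$, we have $m\alpha(\delta_0,m)=k_\beta(0)\to\infty$ by \eqref{eq:k0} below. Also $k_\beta(0)\le k_\beta(m)\le k_\beta(0)+1$, so $0\le\alpha(\delta_m,m)-\alpha(\delta_0,m)\le1/m$. Hence the ratio of the best gain to the worst is asymptotic to $e^m$.
\end{Rem}

Finally, we allow a frequency constraint and start from an arbitrary channel.

\begin{theorem}\label{thm:cx}
Let $f_{\max}\in(0,\infty]$ and $P\in\mathcal P_m$. Suppose that
\begin{equation*}
\text{(i)}\ \ \mmse(P)>\frac{\sigma^2}{4\theta}\qquad\text{or}\qquad\text{(ii)}\ \ \frac1{f_{\max}}\ge\overline D+\frac{3}{5\theta}.
\end{equation*}
Then $\mmse(Q)<\mmse(P)$ for every $Q\ne P$ with $P\le_{\rm cx}Q$.
\end{theorem}

Theorem~\ref{thm:cx} is proved in Appendix~\ref{pf:cx}.

\begin{Rem}
Condition (i) asks for an MSE above the fraction $1/2$ of the stationary variance. This fraction cannot be replaced by any number below $1-A(m_2,m_2)\approx0.457$. Indeed, for $f_{\max}=\infty$ and $m$ slightly below $m_2$, Theorem~\ref{thm:worst} gives a spread of $\delta_m$ that increases the MSE.
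\end{Rem}

\section{Numerical Results}
Evaluating the defining equations gives
\begin{equation*}
m_0\approx0.1215,\qquad m_1\approx0.276,\qquad m_2\approx0.445.
\end{equation*}
Table~\ref{tab:values} lists the minimum MSE of the constant delay and of the outage channel with base delay $0$. All these numbers are rounded evaluations of the formulas above. They do not come from simulations and are not used in the proofs.

\begin{table}[h]
\centering
\caption{Minimum MSE as a fraction of $\sigma^2/(2\theta)$, for $f_{\max}=\infty$}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
$m=2\theta\overline D$&0.10&0.276&0.35&1.00&1.79\\
\midrule
Constant, $1-A(m,m)$&0.13&0.32&0.38&0.74&0.90\\
Outage, $1-A(0,m)$&0.21&0.32&0.35&0.49&0.57\\
\bottomrule
\end{tabular}
\end{table}

The last column corresponds to the experiments of \cite{chen}, where $\theta=0.2$ and the delay is log-normal with mean $e^{3/2}$. Here $m>m_2$. Replacing that heavy-tailed delay by its mean would therefore produce the worst channel with that mean.

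\section{Conclusion}
For unconstrained sampling of an OU process over a non-preemptive channel with i.i.d. delays, we found the best and worst channels of each mean. A constant delay passes from best to worst as $2\theta\overline D$ grows from about $0.276$ to about $0.445$. Under any frequency constraint, jitter is beneficial once the minimum MSE exceeds half of the stationary variance. We have not determined the extremal channels for a general frequency constraint, nor the worst channel under a second moment bound when $m<m_2$.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{update} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{rabi} M. Rabi, G. V. Moustakides, and J. S. Baras, ``Adaptive sampling for linear state estimation,'' \emph{SIAM J. Control Optim.}, vol. 50, 2012.
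\bibitem{wiener} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{ornee} T. Z. Ornee and Y. Sun, ``Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond,'' \emph{IEEE/ACM Trans. Netw.}, vol. 29, 2021, arXiv:1902.03552.
\bibitem{tang} H. Tang, Y. Sun, and L. Tassiulas, ``Sampling of the Wiener process for remote estimation over a channel with unknown delay statistics,'' arXiv:2207.08020, 2022.
\bibitem{chen} Y. Chen, H. Tang, J. Wang, P. Yang, and L. Tassiulas, ``Sampling for remote estimation of an Ornstein-Uhlenbeck process through channel with unknown delay statistics,'' arXiv:2308.15401, 2023.
\bibitem{inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' arXiv:1804.06139, 2018.
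\bibitem{talak} R. Talak, S. Karaman, and E. Modiano, ``Can determinacy minimize age of information?'' arXiv:1810.04371, 2018.
\bibitem{talak2} R. Talak and E. Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601, 2019.
\bibitem{li} A. Li, Y. \.{I}nce, and E. Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.
\bibitem{shaked} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\bibitem{dinkelbach} W. Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol. 13, 1967.
\bibitem{karlin} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{eckberg} A. E. Eckberg, ``Sharp bounds on Laplace-Stieltjes transforms, with applications to various queueing problems,'' \emph{Math. Oper. Res.}, vol. 2, 1977.
\bibitem{whitt} W. Whitt, ``On approximations for queues, I: Extremal distributions,'' \emph{AT\&T Bell Lab. Tech. J.}, vol. 63, 1984.
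\end{thebibliography}

\appendices
\section{Lemmas and Notations}
We omit the subscript $\beta$ when it is clear. The series for $g$ satisfies $2wg'+g=1+wg$. Define
\begin{equation}\label{eq:eta}
\eta=\frac{2g'(w)}{g(w)}=1-\frac{1-\beta}{w},\quad\text{so that}\quad\beta\frac{\dd w}{\dd\beta}=-\frac2\eta.
\end{equation}

Let $Z$ be standard normal with density $n$. For $z>0$, put
\begin{align*}
q(z)&=\Pr(|Z|>z),\\
r(z)&=\E[Z^2;|Z|>z]=q+2zn,\\
c(z)&=\E[(Z^2-z^2)_+]=r-z^2q.
\end{align*}
The only numerical inputs to the proofs are the tabulated values
\begin{align*}
q(1)&=0.3173\ldots,&n(1)&=0.2419\ldots,\\
q(1.1)&=0.2713\ldots,&n(1.1)&=0.2178\ldots,
\end{align*}
and $r(1)=0.8012\ldots$.

With a delay $d$ we associate $u=1-e^{-d}$ and $z=\sqrt{w/u}$. At $d=0$ we have $z=\infty$, and all terms containing $n$, $q$, $r$ or $c$ vanish. Since $O_d$ is distributed as $\sqrt uZ$, direct differentiation gives
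\begin{subequations}\label{eq:derivs}
\begin{align}
f&=w+uc,&f'&=(1-u)r,\\
\beta\partial_\beta f&=-\tfrac2\eta(1-q),&\beta\partial_\beta k&=-\beta\omega=k-f.
\end{align}
\end{subequations}
In the last identity, the terms from $\dd w/\dd\beta$ cancel because $\beta g(w)=1$.

The following lemmas are proved in Appendix~\ref{pf:aux}.

\begin{lemma}\label{lem:eta}
For all $w>0$, we have $\beta\ge1-w/3$, $\frac23\le\eta\le\frac{2+w}{3+w}$, and
\begin{equation}\label{eq:k0}
\frac{(1-\beta)w}{2}=\frac{(1-\eta)w^2}{2}\le k(0)\le\frac{\eta w^2}{4}.
\end{equation}
If $w\le1$, then $\frac{\eta}{1-\eta}\le2+\frac w2$ and $\eta\le\frac57$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
For all $z>0$:
\begin{itemize}
\item[(a)] $c\ge q$;
\item[(b)] $\min\{1,z^4\}(2+z^2)q<1$;
\item[(c)] $r+z^2q+z^4q/2<7/5$;
\item[(d)] $\E[(Z^2-z^2)_+^2]>1$ if $z\le1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:I}
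For $b>0$, let $u=1-e^{-b}$ and
\begin{equation*}
I(b)=\int_0^bse^{-s}\dd s=u-b(1-u).
\end{equation*}
Then $I/u^2$ is increasing in $b$, and
\begin{equation*}
\frac{u^2}2\le I\le\frac{u^2}{2-u},\qquad b^2e^{-b}(b-u)\le2I^2.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:thr}
Let $\E[D]\le m$ and $\beta=\alpha(P,m)$. Then
\begin{equation*}
\E[(O_D^2-w)_+^2]\le w^2\qquad\text{and}\qquad w>1-\varphi.
\end{equation*}
\end{lemma}

\section{Proof of Lemma~\ref{lem:curv}}\label{pf:curv}
We have $k(d)=\E[H(O_d)]$, where
\begin{equation}\label{eq:H}
H(x)=\begin{cases}k(0)+\beta\rho(x^2),&x^2\le w,\\x^2,&x^2>w,\end{cases}
\end{equation}
and $k(0)=w-\beta\rho(w)$. The function $H$ is $C^1$ and piecewise $C^2$. The generator $\frac12\partial_x^2-\frac x2\partial_x$ maps $\rho(x^2)$ to $1$ and $x^2$ to $1-x^2$. Dynkin's formula and $1-\beta=(1-\eta)z^2u$ give
\begin{equation}\label{eq:kprime}
k'(d)=\beta(1-q)+q-ur=\beta-u\kappa,
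\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa:=r-(1-\eta)z^2q=c+\eta z^2q.
\end{equation}
In particular $k'(d)<\beta$ for $d>0$.

Now $u\kappa=uc+\eta wq$. For fixed $w$, we have $\partial_u(uc)=r$ and $\partial_uq=zn/u$. Hence
\begin{equation*}
k''(d)=-e^{-d}J,\qquad J:=r+\eta z^3n.
\end{equation*}
Thus $k$ is concave. It is also bounded, so $k'(\infty)=0$, and \eqref{eq:curv} follows. Clearly $J$ is continuous and vanishes at $d=0$.

Next,
\begin{equation}\label{eq:Jz}
\frac{\dd J}{\dd z}=-z^2n\,(2-3\eta+\eta z^2).
\end{equation}
Lemma~\ref{lem:eta} implies $\eta(3-w)\le2$, because $(2+w)(3-w)\le2(3+w)$. Since $z^2>w$, the derivative \eqref{eq:Jz} is negative. As $z$ decreases with $d$, the function $J$ is strictly increasing in $d$.

As $d\to\infty$, we have $z^2\to w$. The standard expansion $1-q=2zn\,g(z^2)$ shows that the limit of $J$ is
\begin{equation*}
1-\sqrt w\,n(\sqrt w)\big[2(g(w)-1)-\eta w\big].
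\end{equation*}
The bracket is nonnegative, since
\begin{equation*}
\frac{2(g-1)}w\ge\frac23+\frac{2w}{15}\ge\frac{2+w}{3+w}\ge\eta.
\end{equation*}
Therefore $J<1$, and $k(d)+e^{-d}$ is convex.

Finally, $\dd k/\dd u=\int_0^\infty e^{-t}J(d+t)\,\dd t$ is strictly increasing. So $k$ is strictly convex in $u$, and hence in $e^{-d}$.

\section{Proofs of Theorem~\ref{thm:sandwich} and Corollary~\ref{cor:alpha}}\label{pf:sandwich}
The numbers $a$ and $b$ exist and are unique because $e^{-m}\le\varphi<1$. The three channels have the same $m$ and $\varphi$. By \eqref{eq:root}, it suffices to show for every $\beta$ that
\begin{equation*}
k(a)\le\int k\,\dd P\le\int k\,\dd B_b,
\end{equation*}
with the stated cases of equality.

The first inequality is Jensen's inequality in the variable $e^{-D}$. By Lemma~\ref{lem:curv}, it is strict unless $D$ is constant.

For the second, define
\begin{equation}\label{eq:Jbar}
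\bar J=\frac1{I(b)}\int_0^bse^{-s}J(s)\,\dd s\in(0,J(b)),
\end{equation}
and let $h(d)=k(d)+\bar Je^{-d}$. Then $h''=e^{-d}(\bar J-J)$. Thus, for some $s_0\in(0,b)$, the function $h$ is strictly convex on $[0,s_0]$ and strictly concave on $[s_0,\infty)$.

Let $\lambda$ be the tangent line to $h$ at $b$. By \eqref{eq:Jbar},
\begin{equation*}
h(0)-\lambda(0)=\int_0^bsh''(s)\,\dd s=0.
\end{equation*}
Concavity gives $h\le\lambda$ on $[s_0,\infty)$, and convexity then gives it on $[0,s_0]$. Equality holds only at $0$ and $b$. Therefore
\begin{equation*}
\int h\,\dd P\le\lambda(m)=\int h\,\dd B_b,
\end{equation*}
with equality only for $P=B_b$. Subtracting $\bar J\varphi$ proves the theorem.

For the corollary, Lemma~\ref{lem:curv} gives $k(0)<\E[k(D)]\le k(m)$. Hence
\begin{equation*}
\alpha(\delta_0,m)<\alpha(P,m)\le\alpha(\delta_m,m).
\end{equation*}
Both bounds decrease in $m$, the second because $k'<\beta$. The upper bound is attained by $\delta_m$, and the lower bound is approached by \eqref{eq:outage} with $a=0$.

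\section{Proof of Theorem~\ref{thm:worst}}\label{pf:worst}
By Theorem~\ref{thm:sandwich} and \eqref{eq:outage}, the infimum equals $\min_aA(a,m)$, and only $\delta_m$ can attain it. It remains to locate the minimizer.

Let $\beta=\alpha(\delta_a,m)$ and $\ell=m+\omega(a)$. Equation \eqref{eq:root} says that $f(a)=\beta\ell$. Implicit differentiation gives
\begin{equation}\label{eq:implicit}
\partial_a\beta=\frac{k'(a)}\ell,\qquad\partial_m\beta=-\frac\beta\ell.
\end{equation}
Define $\Psi(a,\beta)=k_\beta'(a)-f_\beta(a)$ and $\psi(a,m)=\Psi(a,\alpha(\delta_a,m))$. These functions are $C^1$ up to $a=0$, and
\begin{equation}\label{eq:dlogA}
\partial_a\ln A(a,m)=\frac{\psi(a,m)}{f(a)}.
\end{equation}
From \eqref{eq:derivs} and \eqref{eq:kprime},
\begin{align*}
\partial_a\Psi&=-(1-u)(J+r),\\
\beta\partial_\beta\Psi&=k'-f'+\tfrac2\eta(1-q)=\left(\beta+\tfrac2\eta\right)(1-q)-2zn.
\end{align*}

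\emph{Step 1: the zeros of $\psi$.} Suppose that $\psi(a,m)=0$ with $0\le a\le m$. Then $w\le f=k'\le\beta<1$. Lemma~\ref{lem:eta} gives $\eta\le5/7$ and $\beta\ge1-\beta/3$, so $\beta\ge3/4$. Lemma~\ref{lem:thr} gives $z>1$, so $1-q>0.68$, $2zn<0.49$ and $r<0.81$. Therefore
\begin{align*}
\beta\partial_\beta\Psi&>3.55\times0.68-0.49>1.9,\\
0\le-\partial_a\Psi&<1.81.
\end{align*}
At such a point, \eqref{eq:implicit} gives $\partial_a\beta=\beta$. Hence
\begin{equation}\label{eq:signs}
\partial_a\psi>0\quad\text{and}\quad\partial_m\psi<0\quad\text{whenever }\psi=0.
\end{equation}
If the zero has $a=m$, then also
\begin{equation}\label{eq:diag}
\frac{\dd}{\dd m}\psi(m,m)=\partial_a\Psi+\frac{k'(m)-\beta}{\ell}\,\partial_\beta\Psi<0.
\end{equation}

By \eqref{eq:signs}, $\psi(\cdot,m)$ has at most one zero, and it is negative before that zero and positive after it. By \eqref{eq:dlogA}, the minimizer $a^\star(m)$ is unique. It equals $0$ if $\psi(0,m)\ge0$, equals $m$ if $\psi(m,m)\le0$, and is the interior zero otherwise. Its continuity follows from uniqueness and the continuity of $A$.

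\emph{Step 2: the two boundaries.} At $a=0$, we have $\psi=\beta(1-wg(w))$. Moreover $m=wg(w)-\rho(w)$, which increases with $w$. Thus $\psi(0,m)$ has the sign of $m_0-m$.

In particular, Step 1 gives $\psi(m,m)>0$ for $m\le m_0$. For $m\ge\ln2$, Lemma~\ref{lem:curv} gives
\begin{equation*}
\psi(m,m)<e^{-m}-(1-e^{-m})\le0.
\end{equation*}
By \eqref{eq:diag}, $\psi(m,m)$ has a unique zero $m_2\in(m_0,\ln2)$ and has the sign of $m_2-m$. This proves the three cases. Strict monotonicity in case (b) follows from \eqref{eq:signs} and the implicit function theorem.

\section{Proof of Theorem~\ref{thm:best}}\label{pf:best}
The main step is the following property of on-off channels.

\begin{lemma}\label{lem:nomax}
For every $m>0$, the function $p\mapsto\Gamma(B_{m/p})$ has no local maximum in $(0,1)$.
\end{lemma}

\begin{IEEEproof}
Suppose that there is a local maximum, with value $\gamma$. Write $b=m/p$, and let $u,z,q,r,c,\kappa,J$ refer to the delay $b$. Let $I=I(b)$, and let $\bar J$ be as in \eqref{eq:Jbar}. Then $\varphi=1-pu$. Define
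\begin{align*}
F(p,\beta)&=(1-p)k_\beta(0)+pk_\beta(b)-\beta m,\\
o(p,\beta)&=F-\beta\partial_\beta F=(1-p)w+pf(b)=w+puc,\\
\Phi(p)&=\varphi(p)\,F\big(p,\gamma/\varphi(p)\big).
\end{align*}
Since $F$ decreases in $\beta$, the function $\Phi$ has the sign of $\Gamma(B_{m/p})-\gamma$. At the local maximum we therefore have $\Phi=\Phi'=0$ and $\Phi''\le0$. We will show that $\Phi''>0$.

\emph{Step 1: derivatives.} For a smooth function $h$, the first two derivatives of $(1-p)h(0)+ph(m/p)$ in $p$ are
\begin{equation*}
h(b)-h(0)-bh'(b)=-\int_0^bsh''(s)\,\dd s\quad\text{and}\quad\frac{b^2h''(b)}p.
\end{equation*}
Applying this to $e^{-d}$, $k$ and $f$, and using \eqref{eq:derivs}, gives
\begin{align*}
\varphi'&=-I,&\varphi''&=b^2e^{-b}/p,\\
\partial_pF&=I\bar J,&\partial_p^2F&=-b^2e^{-b}J/p,\\
\partial_po&=Ir-wq,&\beta\partial_\beta o&=-\tfrac2\eta(1-pq).
\end{align*}
By the chain rule,
\begin{align*}
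\Phi'&=\varphi'o+\varphi\,\partial_pF,\\
\Phi''&=\varphi''o+\varphi\,\partial_p^2F+2\varphi'\partial_po-\frac{(\varphi')^2}{\varphi}\beta\partial_\beta o.
\end{align*}
From now on everything is evaluated at the local maximum. The condition $\Phi'=0$ reads
\begin{equation}\label{eq:crit}
w+puc=\varphi\bar J.
\end{equation}
In particular $w<1$, so all of Lemma~\ref{lem:eta} applies. Using \eqref{eq:crit},
\begin{equation}\label{eq:second}
\frac{\Phi''}{2I^2}=\frac{1-pq}{\eta\varphi}-r+\frac{wq}{I}-\frac{b^2e^{-b}}{2I^2}\cdot\frac\varphi p\,(J-\bar J).
\end{equation}

\emph{Step 2: bounds on $\bar J$.} We integrate by parts and then use Lemma~\ref{lem:I}, equation \eqref{eq:Jz} and $\eta\ge2/3$:
\begin{align}
J-\bar J&=\int_0^b\frac{I(s)}{I(b)}\,\dd J(s)\le\int_0^b\frac{(1-e^{-s})^2}{u^2}\,\dd J(s)\nonumber\\
&=\int_z^\infty\frac{z^4}{\zeta^2}\,n(\zeta)(2-3\eta+\eta\zeta^2)\,\dd\zeta\le\frac{\eta z^4q}2.\label{eq:gap}
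\end{align}
Since $c-q=2zn-z^2q\ge0$, it follows that
\begin{equation}\label{eq:Jr}
\bar J\ge r+\frac{\eta z^2}2(c-q)\ge r.
\end{equation}
Combining this with \eqref{eq:kappa} and $\eta/2\ge1-\eta$ gives
\begin{equation}\label{eq:Jkappa}
\bar J-\kappa\ge(1-\eta)z^2c\ge0.
\end{equation}

\emph{Step 3: a bound on $\varphi/p$.} The equation $F=0$ can be written as $k(0)=p\,[k(0)+\beta b-k(b)]$. We have $k(b)-k(0)=bk'(b)+I\bar J$ and $bu=(b-u)+I$. With \eqref{eq:kprime}, \eqref{eq:Jkappa} and $I\ge u^2/2$, this gives
\begin{align*}
\frac{k(0)}p&=bu\kappa-I\bar J=(b-u)\kappa-I(\bar J-\kappa)\\
&\le(b-u)\bar J-\tfrac12(1-\eta)wuc.
\end{align*}
The lower bound in \eqref{eq:k0} now yields
\begin{equation*}
\tfrac12(1-\eta)w\,(w+puc)\le p(b-u)\bar J.
\end{equation*}
By \eqref{eq:crit}, this is
\begin{equation}\label{eq:phip}
\frac\varphi p\le\frac{2(b-u)}{(1-\eta)w}.
\end{equation}

\emph{Step 4: $u\ge q$.} Suppose that $u<q$. By \eqref{eq:crit} and \eqref{eq:Jr},
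\begin{equation*}
r\le w+pu(c+r)<z^2q+pq(c+r).
\end{equation*}
Since $r=c+z^2q$ and $q\le c$, this implies $pq(2+z^2)>1$.

Lemma~\ref{lem:thr} gives $p\,\E[(Z^2-z^2)_+^2]\le z^4$. By Lemma~\ref{lem:gauss}(d), we get $p\le\min\{1,z^4\}$. This contradicts Lemma~\ref{lem:gauss}(b). Hence $u\ge q$, so $1-pq\ge\varphi$ and
\begin{equation}\label{eq:first}
\frac{1-pq}{\eta\varphi}\ge\frac75.
\end{equation}

\emph{Step 5: the sign of $\Phi''$.} By \eqref{eq:gap}, \eqref{eq:phip} and Lemmas~\ref{lem:eta} and~\ref{lem:I}, the last product in \eqref{eq:second} is at most
\begin{align*}
\frac{b^2e^{-b}(b-u)}{2I^2}\cdot\frac\eta{1-\eta}\cdot\frac{z^4q}w&\le\left(2+\frac w2\right)\frac{z^4q}w\\
&=\frac{2z^2q}u+\frac{z^4q}2.
\end{align*}
Lemma~\ref{lem:I} also gives $wq/I\ge2z^2q/u-z^2q$. When these bounds and \eqref{eq:first} are inserted in \eqref{eq:second}, the terms in $1/u$ cancel. By Lemma~\ref{lem:gauss}(c),
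\begin{equation*}
\frac{\Phi''}{2I^2}\ge\frac75-r-z^2q-\frac{z^4q}2>0.
\end{equation*}
This is the required contradiction.
\end{IEEEproof}

The function in Lemma~\ref{lem:nomax} extends continuously to $[0,1]$, with values $A(0,m)$ at $0$ and $A(m,m)$ at $1$. By the lemma, on any closed subinterval its interior values are strictly smaller than the larger endpoint value.

\textbf{(a)} The function $y(d)=(1-e^{-d})/d=\int_0^1e^{-td}\dd t$ is convex and strictly decreasing. Jensen's inequality under the size-biased distribution gives the classical bound (see \cite{eckberg})
\begin{equation*}
\frac{1-\varphi}m=\E\left[\frac Dm\,y(D)\right]\ge y\left(\frac{\E[D^2]}m\right)\ge y\left(\frac Mm\right).
\end{equation*}
Thus the number $b$ in \eqref{eq:ab} lies in $[m,M/m]$. The claim follows from Theorem~\ref{thm:sandwich} and Lemma~\ref{lem:nomax} on the interval $m^2/M\le p\le1$. Note that $B_{M/m}$ has second moment $M$.

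\textbf{(b)} The same argument on $[0,1]$ shows that the supremum is $\max\{A(m,m),A(0,m)\}$, and that only $\delta_m$ can attain it.

Let $R(m)=\ln A(m,m)-\ln A(0,m)$. Theorem~\ref{thm:worst} gives $R>0$ on $(0,m_0]$ and $R(m_2)<0$. Since $\alpha(\delta_m,m)$ has a negative derivative,
\begin{equation*}
\frac{\dd}{\dd m}\ln A(m,m)<-1.
\end{equation*}
For $a=0$ and $m\ge m_0$, we have $\ell=wg(w)\ge1$. So \eqref{eq:implicit} gives
\begin{equation*}
\frac{\dd}{\dd m}\ln A(0,m)=-\frac1\ell\ge-1.
\end{equation*}
Hence $R$ is strictly decreasing on $[m_0,\infty)$, and it has a unique zero $m_1\in(m_0,m_2)$.

\section{Proof of Theorem~\ref{thm:cx}}\label{pf:cx}
In this appendix $\Gamma$ includes the frequency constraint.

\emph{Step 1: the constrained optimum.} For $P\in\mathcal P_m$ and $\ell>m$, let $V_P(\ell)$ be the largest value of $\E[O_L^2]$ subject to $\E[L]=\ell$. The mean frame length of the threshold rule increases continuously from $m$ to $\infty$ with $w$. Lemma~\ref{lem:stop} therefore gives
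\begin{equation}\label{eq:dual}
V_P(\ell)=\min_{\beta\in(0,1)}\big\{\E[k_\beta(D)]+\beta(\ell-m)\big\}.
\end{equation}

If the threshold rule with $\beta=\alpha(P,m)$ is feasible, it is optimal. Otherwise, choose $\beta<\alpha(P,m)$ so that the mean frame length is $\ell_0$. Then $F(\beta)>0$, and for $\ell\ge\ell_0$,
\begin{equation*}
\frac{V_P(\ell)}\ell\le\beta+\frac{F(\beta)}\ell\le\beta+\frac{F(\beta)}{\ell_0}=\frac{V_P(\ell_0)}{\ell_0}.
\end{equation*}
In both cases a threshold rule with $\beta\le\alpha(P,m)$ is optimal, and $\Gamma(P)\ge\varphi\beta$. Lemma~\ref{lem:thr} gives $w>1-\varphi$ for this rule. Let $o=\E[\max\{w,O_D^2\}]$ be its value of $\E[O_L^2]$.

\emph{Step 2: if $\Gamma(P)\le1/2$ or (ii) holds, then $o>\varphi$.} Under (ii),
\begin{equation*}
\rho(w)\ge\ell_0-m\ge\frac65>1+\frac16+\frac1{45}+\frac1{420}+\cdots=\rho(1).
\end{equation*}
Hence $o\ge w>1>\varphi$.

Now suppose that $\Gamma(P)\le1/2$. Write $O_D=\sqrt{1-e^{-D}}\,Z$ in distribution and split at $|Z|=1$. This gives
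\begin{equation*}
o\ge(1-q(1))w+r(1)(1-\varphi)\ge0.68\,w+0.8(1-\varphi).
\end{equation*}
If $\varphi\le0.59$, then $o>1.48\times0.41>\varphi$. If $\varphi\ge0.59$, we use $w\ge3(1-\beta)\ge3-3/(2\varphi)$ to get
\begin{equation*}
o-\varphi\ge2.84-\frac{1.02}\varphi-1.8\,\varphi.
\end{equation*}
The right side is concave and is positive at $\varphi=0.59$ and at $\varphi=1$. So it is positive in between.

\emph{Step 3: interpolation.} Let $P_s=(1-s)P+sQ$, with corresponding quantities $\varphi_s$ and $V_s$, and let $\gamma(s)=\Gamma(P_s)$. For $s<t$, we have $P_s\le_{\rm cx}P_t$. Also $x:=\varphi_t-\varphi_s>0$, because $P\ne Q$ and $e^{-d}$ is strictly convex.

By Lemma~\ref{lem:curv}, $k_\beta$ is concave and $k_\beta(d)+e^{-d}$ is convex. Thus \eqref{eq:dual} gives
\begin{equation*}
V_s(\ell)-x\le V_t(\ell)\le V_s(\ell)\qquad\text{for all }\ell>m.
\end{equation*}
In particular $\gamma$ is continuous. Taking $\ell$ optimal for $P_s$ and $o=V_s(\ell)$, we obtain
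\begin{equation*}
\gamma(t)\ge\frac{(\varphi_s+x)(o-x)}\ell=\gamma(s)+\frac{x(o-\varphi_s-x)}\ell.
\end{equation*}
So whenever Step 2 applies to $P_s$, we have $\gamma(t)>\gamma(s)$ for all $t$ slightly larger than $s$.

Under (ii), put $y=\max_s\gamma(s)$. Otherwise (i) holds, so $\gamma(0)<1/2$, and we put $y=\min\{1/2,\max_s\gamma(s)\}$. In both cases $y>\gamma(0)$.

Let $s_0$ be the largest $s$ with $\gamma(s)\ge y$. If $s_0<1$, then $\gamma(s_0)=y$ by continuity, and Step 2 applies at $s_0$. This contradicts the choice of $s_0$. Hence $\Gamma(Q)\ge y>\Gamma(P)$.

\section{Proof of Auxiliary Lemmas}\label{pf:aux}
\subsection{Proof of Lemma~\ref{lem:eta}}
Since $(2j+1)!!\ge3^j$, we have $g(w)\le(1-w/3)^{-1}$ for $w<3$. Hence $\beta\ge1-w/3$ for all $w$, which means $\eta\ge2/3$.

From \eqref{eq:eta} and $g-1\ge w/3+w^2/15$,
\begin{equation*}
\frac\eta{1-\eta}=w-1+\frac w{g-1}\le2+\frac{w(2+w)}{5+w}.
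\end{equation*}
The right side is at most $2+w$ in general, and at most $2+w/2$ for $w\le1$. This gives the upper bounds on $\eta$.

Finally,
\begin{equation*}
k(0)=\beta\big(wg(w)-\rho(w)\big)=\beta\int_0^wyg'(y)\,\dd y.
\end{equation*}
Convexity of $g$ gives $\rho(w)\le w(1+g(w))/2$ and $g'(y)\le g'(w)$. These two facts yield \eqref{eq:k0}.

\subsection{Proof of Lemma~\ref{lem:gauss}}
\textbf{(a)} We have $c-q=z(2n-zq)\ge0$ by the Mills ratio bound $zq\le2n$.

\textbf{(b)} The derivative of $(2+z^2)q$ is $2zq-2(2+z^2)n<0$. For $z\ge1$, the expression in (b) is therefore at most $3q(1)<1$. For $z\le1$, the derivative of $z^4q$ is $2z^3(2q-zn)>0$, since $2q>0.6>n$. The expression is then at most $3z^4q\le3q(1)$.

\textbf{(c)} Let $h=r+\frac{z^2}2(2+z^2)q$. Then
\begin{equation*}
h'=2z(1+z^2)\,n\left[\frac qn-\frac{z(4+z^2)}{2(1+z^2)}\right].
\end{equation*}
The ratio $q/n$ is decreasing. The second fraction is increasing, since its derivative has the sign of $z^4-z^2+4$. The bracket is positive at $z=1$, where its terms are $1.31\ldots$ and $1.25$. It is negative at $z=1.1$, where they are $1.24\ldots$ and $1.29\ldots$.

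So $h$ attains its maximum in $[1,1.1]$. As $r$ and $(2+z^2)q$ are decreasing,
\begin{equation*}
\max h\le r(1)+0.605\times3q(1)<1.38.
\end{equation*}

\textbf{(d)} The left side is at least
\begin{equation*}
\E[(Z^2-1)_+^2]=2-\E[(1-Z^2)_+^2]>1.
\end{equation*}

\subsection{Proof of Lemma~\ref{lem:I}}
From $b=\sum_{j\ge1}u^j/j$ we get $I=\sum_{j\ge2}\frac{u^j}{j(j-1)}$. Hence $I/u^2$ is increasing and at least $1/2$. The bound $I\le u^2/(2-u)$ is equivalent to $b\ge2u/(2-u)=\sum_{j\ge1}u^j/2^{j-1}$, which holds term by term.

After multiplication by $e^{2b}$, the last inequality becomes
\begin{equation*}
b^2\big((b-1)e^b+1\big)\le2(e^b-1-b)^2.
\end{equation*}
Both power series start at $b^4$. For $j\ge4$, the coefficients of $b^j/j!$ are $j(j-1)(j-3)$ on the left and $2^{j+1}-4j-4$ on the right. They are equal for $j=4$ and $j=5$, and they are $90$ and $100$ for $j=6$. From then on, each increment of $j$ less than doubles the left coefficient and more than doubles the right one.

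\subsection{Proof of Lemma~\ref{lem:thr}}
The Gaussian moments give $\E[\rho(O_d^2)]=\sum_{j\ge1}u^j/j=d$. Put $K(d)=k(0)+\beta d-k(d)$. By \eqref{eq:H}, and because $\rho''=g'$ is increasing,
\begin{align*}
K(d)&=\beta\,\E\big[\rho(O_d^2)-\rho(w)-g(w)(O_d^2-w);\,O_d^2>w\big]\\
&\ge\frac\eta4\,\E[(O_d^2-w)_+^2].
\end{align*}
Equation \eqref{eq:root} says that
\begin{equation*}
k(0)=\E[K(D)]+\beta(m-\E[D])\ge\E[K(D)].
\end{equation*}
With the upper bound in \eqref{eq:k0}, this proves the first claim.

Let $t=1-\varphi$. The function $u\mapsto\E[(uZ^2-w)_+^2]$ is convex, so Jensen's inequality gives $\E[(tZ^2-w)_+^2]\le w^2$. If $w\le t$, then Lemma~\ref{lem:gauss}(d) shows that the left side exceeds $t^2\ge w^2$, which is impossible. Hence $w>1-\varphi$.

\end{document}
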